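# SCOD with an Unknown OOD Portion: From Assumptions to Exact Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective Classification in the presence of Out-of-Distribution data (SCOD) cannot be learned from in-distribution (ID) data alone. The usual remedy adds an unlabeled mixture of ID and out-of-distribution (OOD) data. The OOD portion of this mixture is unknown, so some assumption is still needed. We determine which assumptions work and how much data each requires, for every assumption on the distribution of the OOD/ID likelihood ratio and the class posterior. First, we find the sample complexity, with its exact leading constant, as the complexity $d$ of the fitted model grows. The same argument gives the exact asymptotic minimax error of mixture proportion estimation. Second, we prove that SCOD is Probably Approximately Correct (PAC) learnable if and only if its solution is identifiable on the *closure* of the assumption. Third, we settle the Gaussian feature assumption behind the POSCOD method. Its sample complexity is $\Theta(d/\varepsilon^3+1/\varepsilon^4)$, whereas $O(d/\varepsilon^2)$ examples suffice when the portion is known. A simple algorithm attains this rate under a much weaker symmetry assumption.

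**Keywords:** out-of-distribution detection · selective classification · mixture proportion estimation · sample complexity

## 1 Introduction

A deployed classifier should reject OOD inputs as well as ID inputs that it is likely to misclassify. Xia and Bouganis [1] formalized this goal as the SCOD problem. Franc, Paplham and Prusa [2] showed that an optimal selector thresholds a linear combination of the conditional risk and the OOD/ID likelihood ratio. Extending [3], they also showed that ID data alone do not suffice for learning it. Their method POSCOD therefore uses an additional unlabeled mixture of ID and OOD data, as proposed in [4].

The mixture reveals the likelihood ratio only up to an affine map that depends on the unknown OOD portion. The map does not affect the ranking used by an OOD detector, but it changes the slope of the optimal SCOD selector. To recover the portion, [2] uses a model derived from Gaussian features and requires the OOD distribution to be *proper* in the sense of [5]. No learning guarantee is given. This leaves open which assumptions make SCOD learnable, and at what cost.

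We answer both questions for all assumptions that do not depend on how the inputs are represented. Knowledge about the representation enters separately, through a model of log-cardinality $d$. Our contributions are the following:

1. We associate with each assumption a function $V$ whose definition involves no samples and no learner. For large $d$, the best excess risk achievable with $n$ examples is exactly $V(d/n)$ at continuity points of $V$ (Theorem 1). For estimating the portion itself, the corresponding function has an explicit form in terms of ROC curves (Theorem 2).
2. We give a necessary and sufficient condition for PAC learnability (Theorem 3). Properness turns out to be neither necessary nor sufficient.
3. We prove that SCOD is PAC learnable under the Gaussian assumption of [2], with sample complexity $\Theta(d/\varepsilon^3+1/\varepsilon^4)$ for all $d\ge1$ (Theorem 4). The upper bound needs only a symmetric ROC curve.

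These results also guide the design of methods. In the worst case over large models, nothing is lost by training one probabilistic classifier and using only its outputs afterwards. Moreover, under the Gaussian assumption it is the single unknown portion that determines the sample complexity.

The Appendix contains all proofs.

## 2 The SCOD problem and its exact sample complexity

### 2.1 Definitions

**Data distribution.** Let $\mathcal X$ be a standard Borel space and $\mathcal Y$ a finite label set. ID examples follow $p_I(x,y)$, whose input marginal is $P$. OOD inputs follow $O$. The unlabeled mixture is
$$Q=(1-\pi)P+\pi O,\qquad \pi\in[\pi_0,1],$$
where $\pi$ is unknown and $\pi_0\in(0,1)$ is known. Let $g$ and $\varrho=1-\pi+\pi g$ be the densities, with respect to $P$, of the absolutely continuous parts of $O$ and $Q$.

A training example $(x,z)$ is generated by a fair coin. It is either an ID example with $z=y$, or an input $x\sim Q$ with the special label $z=U$. Put $\mathcal Z=\mathcal Y\cup\{U\}$. An *experiment* is a law $D$ of $(x,z)$ with $D(z=U)=1/2$. An *instance* is a pair $(D,\pi)$ generated as above.

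**Selective classifier.** A strategy $q$ maps $x$ to a random decision $a\in\mathcal Y\cup\{\mathrm{reject}\}$. Let $c(x)$ be its acceptance probability and $\ell$ a loss with values in $[0,1]$. The *statistics* of $q$ are
$$\theta_D(q)=(\theta_1,\theta_2,\theta_3)=\big(\mathbb E_Pc,\ \ \mathbb E_{p_I}[\ell(y,a)\mathbf 1\{a\ne\mathrm{reject}\}],\ \ \mathbb E_Qc\big).$$
The true positive rate is $\theta_1$, the selective risk is $\theta_2/\theta_1$, and the false positive rate is $\theta_1+(\theta_3-\theta_1)/\pi$. Given $\alpha,\tau\in(0,1)$, the SCOD problem [1,2] is to minimize
$$R_\pi(\theta)=(1-\alpha)\frac{\theta_2}{\theta_1}+\alpha\theta_1+\frac\alpha\pi(\theta_3-\theta_1)\qquad\text{subject to}\qquad\theta_1\ge\tau.\tag{1}$$
We write $R^*$ for the optimal value.

**Assumptions.** Let $\eta(x)=D(z=\cdot\mid x)$, a point of the probability simplex on $\mathcal Z$. The law $\nu$ of $\eta(x)$ under $D$ is the *posterior law*, and $(\nu,\pi)$ is the *type* of the instance. Equivalently, the type records $\pi$ and the joint law of $(p_I(\cdot\mid x),g(x))$ under $P$. It determines the optimal value $R^*(\nu,\pi)$.

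An *assumption* is any nonempty set $\mathcal A$ of types. We write $\bar{\mathcal A}$ for its closure under weak convergence. Examples include:

- properness, $\operatorname{ess\,inf}_P g=0$;
- an anchor set of given mass, $P(g=0)\ge p$;
- any parametric or shape constraint on the optimal ROC curve.

**Models.** A *model* is a finite set $\mathcal G$ of candidates for the function $\eta$. An instance is *realized* by $\mathcal G$ if $\eta\in\mathcal G$. Learners are measurable and may be randomized. They know $\mathcal A$ and $\mathcal G$, and may output any strategy.

**Definition 1 (Sample complexity).** Let $n_{\mathcal A}(d;\varepsilon,\gamma,\delta)$ be the least $n$ with the following property. For every $\mathcal X$ and every model with $|\mathcal G|\le e^d$, there is a learner that, on every realized instance with type in $\mathcal A$, uses $n$ examples and with probability at least $1-\delta$ returns a strategy satisfying
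$$R_\pi(\theta)\le R^*+\varepsilon\qquad\text{and}\qquad\theta_1\ge\tau-\gamma.$$
SCOD is *PAC learnable under $\mathcal A$* if $n_{\mathcal A}$ is finite for all positive arguments.

### 2.2 The exact sample complexity

A classifier compresses its input into a statistic and loses some information about $z$. The next definition describes the possible outcomes. Logarithms are natural.

**Definition 2 (View).** A posterior law $\mu$ is a *view* of $\nu$ if there is a coupling $w\sim\mu$, $\xi\sim\nu$ with $\mathbb E[\xi\mid w]=w$. Its *information loss* is
$$H(\mu)-H(\nu)=\mathbb E\,\mathrm{KL}(\xi\|w),$$
where $H(\nu)$ is the mean Shannon entropy of $\xi\sim\nu$.

The law of the posterior of $z$ given any statistic of $x$ is a view. We identify $\mu$ with the experiment that draws the input $w\sim\mu$ and then $z\sim w$.

Let $\mathcal A_\kappa(\mu)$ be the set of $(\nu,\pi)\in\bar{\mathcal A}$ such that $\mu$ is a view of $\nu$ with loss at most $\kappa$. Define
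$$V(\kappa)=\sup_{\mu:\,\mathcal A_\kappa(\mu)\neq\emptyset}\ \ \inf_{q:\ \theta_{\mu,1}(q)\ge\tau}\ \ \sup_{(\nu,\pi)\in\mathcal A_\kappa(\mu)}\big[R_\pi(\theta_\mu(q))-R^*(\nu,\pi)\big].\tag{2}$$
Thus $V(\kappa)$ is the regret of a decision maker who knows exactly one view of the truth, chosen adversarially among those that lose at most $\kappa$ nats.

**Theorem 1.** *Let $\mathcal A$ be any assumption and let $\kappa,\varepsilon>0$.*

*(a) If $\varepsilon>V(\kappa)$, then for all $\gamma,\delta>0$,*
$$\limsup_{d\to\infty}\ n_{\mathcal A}(d;\varepsilon,\gamma,\delta)/d\le1/\kappa.$$

*(b) If $\varepsilon<V(\kappa)$, then for all sufficiently small $\gamma,\delta>0$,*
$$\liminf_{d\to\infty}\ n_{\mathcal A}(d;\varepsilon,\gamma,\delta)/d\ge1/\kappa.$$

If $V$ crosses the level $\varepsilon$ at $\kappa^*$, then $n_{\mathcal A}/d$ tends to $1/\kappa^*$ as $d\to\infty$ and then $\gamma,\delta\to0$. No convexity, smoothness or identifiability is required of $\mathcal A$.

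The optimal learner has two stages. It first fits a probabilistic classifier, whose output is a view that loses at most about $d/n$ nats. It then solves the inner problem of (2) on a held-out sample whose size does not depend on $d$. Conversely, a model of size $e^d$ can completely hide any refinement of a view worth less than $d/n$ nats.

### 2.3 Estimating the OOD portion

For mixture proportion estimation we drop the class labels, so $|\mathcal Y|=1$. A posterior law is then described by the convex curve
$$F(u)=\min\{\mathbb E_Qc:\ \mathbb E_Pc=u\},\qquad u\in[0,1],$$
which is the optimal ROC curve of ID data against the mixture, with the axes exchanged. The mutual information between $x$ and $z$ is
$$I(F)=\int_0^1f(F'(u))\,du+\tfrac{\ln2}{2}(1-F(1)),\qquad f(\varrho)=\tfrac12\Big[\varrho\ln\varrho-(1+\varrho)\ln\tfrac{1+\varrho}2\Big].$$
With $\vee$ denoting the pointwise maximum, define
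$$\omega(\kappa)=\sup\Big\{|\pi_1-\pi_2|:\ (F_1,\pi_1),(F_2,\pi_2)\in\bar{\mathcal A},\ \ \max_jI(F_j)-I(F_1\vee F_2)\le\kappa\Big\}.$$

**Theorem 2.** *For the task of returning $\hat\pi$ with $|\hat\pi-\pi|\le\varepsilon$ with probability at least $1-\delta$, both parts of Theorem 1 hold with $\omega(\kappa)/2$ in place of $V(\kappa)$.*

For example, assume that $P$ and $O$ are mutually singular. Then $F(u)=(1-\pi)u$ and $dI/d\pi=\frac12\ln\frac{2-\pi}{1-\pi}$, which increases with $\pi$. The limiting minimax error is therefore asymptotic to $(d/n)/\ln\frac{2-\pi_0}{1-\pi_0}$ for small $d/n$.

## 3 SCOD is PAC learnable exactly when it is identifiable on the closure

A view of $\nu$ with zero loss equals $\nu$. Hence $V(0)=0$ says that the types in $\bar{\mathcal A}$ sharing a posterior law also share an arbitrarily good strategy.

**Theorem 3.** *(a) SCOD is PAC learnable under $\mathcal A$ if and only if $V(0)=0$.*

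*(b) Let $\mathcal S$ be a nonempty set of laws on $[0,\infty)$ with mean at most one. Let $\mathcal A$ require only that the law of $g$ under $P$ lies in $\mathcal S$. The following are equivalent:*

- *SCOD is PAC learnable under $\mathcal A$ for all choices of $(\mathcal Y,\ell,\alpha,\tau)$.*
- *There are no non-constant $g$ and $\lambda\in[\pi_0,1)$ such that the laws of $g$ and $1-\lambda+\lambda g$ both lie in the weak closure of $\mathcal S$.*

The map $g\mapsto1-\lambda+\lambda g$ dilutes the OOD distribution with ID data. The anchor condition $P(g=0)\ge p>0$ is closed and excludes all dilutions, so it gives learnability.

Properness also excludes dilutions, but it is not closed. Every law is a limit of laws with a small atom at zero. Thus *properness does not make SCOD PAC learnable, even with a correct model of bounded size*. The next section shows that it is not necessary either.

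## 4 The sample complexity under Gaussian features

POSCOD is derived from the premise that ID and OOD data differ through features that are normal with a common covariance [2, Theorem 4]. Then
$$\ln g(x)\sim\mathcal N(-a^2/2,\ a^2)\quad\text{under }P,\quad\text{for some }a\ge0.\tag{3}$$
Conversely, under (3) the function $\ln g$ is such a feature. Let $\mathcal A_{\rm Gauss}$ be the assumption (3). Neither the feature map nor $a$ is given to the learner.

Let $\mathcal A_{\rm sym}$ be the assumption that $s=(dO-dP)/(dO+dP)$ has the same law as $-s$ under $(P+O)/2$. This says that the optimal ID/OOD ROC curve is symmetric. It holds whenever a sufficient feature has a centrally symmetric ID distribution and its OOD distribution is a shift of it, because a reflection then exchanges the two. So $\mathcal A_{\rm Gauss}\subset\mathcal A_{\rm sym}$. Shifted Laplace features are symmetric but not proper, since $g$ is bounded away from zero.

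**Theorem 4.** *Let $\mathcal A_{\rm Gauss}\subseteq\mathcal A\subseteq\mathcal A_{\rm sym}$, let $\ell$ be the 0/1 loss with $|\mathcal Y|\ge2$, and fix $\delta\in(0,1/8]$. There are $c,C,\varepsilon_0>0$, depending only on $(\alpha,\tau,\pi_0,\delta)$, such that for all $d\ge1$ and $\varepsilon\le\varepsilon_0$,*
$$c\Big(\frac d{\varepsilon^3}+\frac1{\varepsilon^4}\Big)\le n_{\mathcal A}(d;\varepsilon,\varepsilon,\delta)\le C\Big(\frac d{\varepsilon^3}+\frac1{\varepsilon^4}\Big).$$
*The upper bound holds for every loss in $[0,1]$. If $\pi$ is known, $Cd/\varepsilon^2$ examples suffice under any assumption.*

**Estimating the portion.** Put $t=2\eta_U-1$ and let $\Delta$ be the total variation distance between $P$ and $O$. Under symmetry,
$$\mathbb E_D|t|=\pi\Delta\qquad\text{and}\qquad\mathbb E_D\operatorname{sign}(t)=-(1-\pi)\Delta.$$
Algorithm 1 smooths the sign and applies a one-step bias correction. The error of the classifier then enters the estimate of the second expectation only quadratically.

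**Algorithm 1.** Split the sample into three equal parts. Put $\chi(t)=\tanh(t/\varepsilon)$. Let $B=1$ if $z=U$ and $B=-1$ otherwise.

1. Fit $\hat\eta$ on the first part (Lemma 1(a)) and set $\hat t=2\hat\eta_U-1$.
2. On the second part, compute the mean $\hat v$ of $|\hat t|$ and the mean $\hat A$ of $\chi(\hat t)+\chi'(\hat t)(B-\hat t)$.
3. Choose $\hat\pi\in[\pi_0,1]$ minimizing $|\hat v/\hat\pi-(\hat v-\hat A)|$.
4. From the class posterior $\hat\eta_y/(1-\hat\eta_U)$, form the plugin Bayes classifier and its conditional risk $\hat r$. Define
$$\mathrm{score}=\hat r+\frac{\alpha\tau}{(1-\alpha)\hat\pi}\cdot\frac{\hat\eta_U}{1-\hat\eta_U},$$
with value $\infty$ where $\hat\eta_U=1$.
5. Accept inputs whose score is below its empirical $\tau$-quantile on the ID examples of the third part. Break ties at random.

Steps 4 and 5 are the plugin rule of [2]. The analysis uses the model only through the bound $\mathbb E\|\hat\eta-\eta\|_1^2=O(\varepsilon^3)$. It therefore applies to any training method with this accuracy, including methods with infinite or slightly misspecified models.

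**Origin of the two terms.** Consider two Gaussian instances with portions $\pi_j$ and shifts $b/\pi_j$. Their mixtures agree to first order in $b$, yet confusing them can cost order $b$ in SCOD risk. If the feature is known, telling them apart takes order $b^{-4}$ examples. They also have a common view that loses only $O(b^3)$ nats, so an unknown feature forces order $d/b^3$ examples.

## 5 Relation to existing literature

The closest guarantee for SCOD is that of Narasimhan et al. [6]. They bound the regret of a plugin rule by the errors of its ingredients, and recover the portion from a sample certified to lie outside the OOD support. Du et al. [7] give sufficient conditions for unlabeled data to help OOD detection. Neither work characterizes learnability under an unknown portion. Mansouri and Ben-David [8] quantify the unavoidable loss in assumption-free positive-unlabeled learning with an unknown prior.

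Blanchard et al. [5] proved that properness identifies the portion and allows consistent estimation, though without a uniform rate. Rates are known under anchor or separability conditions [9–11]. Identification without properness has been obtained from conditional independence [12] and from symmetry of a univariate mixture component [13]. Our symmetry condition concerns the pair $(P,O)$ and needs no geometry on $\mathcal X$. Reducing the estimation to a classifier score appears in [11,14]. These works treat particular sufficient conditions. To our knowledge, neither a characterization covering all assumptions on the likelihood ratio nor exact minimax constants were previously available.

Our proofs use Blackwell's comparison of experiments [15], progressive Bayes mixtures [16], and the soft covering argument of information theory [17]. Expressing minimax error through a modulus of continuity follows Donoho and Liu [18]. Balakrishnan et al. [19] showed that one-step estimators of several smooth functionals are rate optimal when nuisance estimates are treated as black boxes. The new element here is the exact reduction to (2), valid for arbitrary assumptions, together with its consequences.

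## 6 Conclusions

For large models, learning SCOD from $n$ examples is equivalent in the minimax sense to knowing a view that has lost $d/n$ nats. This equivalence gives the sample complexity under every assumption on the type and identifies the assumptions that allow PAC learning. Under Gaussian features, not knowing the portion raises the cost from $O(d/\varepsilon^2)$ to $\Theta(d/\varepsilon^3+1/\varepsilon^4)$.

The results are statistical and make no claim about computation. The lower bounds are worst case over models of a given size, so a particular architecture may be easier. Theorems 1 and 2 are asymptotic in $d$, whereas Theorem 4 holds for every $d\ge1$.

# Appendix

Constants $C$ may change from line to line. They depend only on $(\alpha,\tau,\pi_0)$, and in Appendix E also on $\delta$. TV denotes total variation distance.

We use Blackwell's theorem for two distributions [15] in the following form: *when $|\mathcal Y|=1$, $\mu$ is a view of $\nu$ if and only if $F_\mu\ge F_\nu$ pointwise.* When neither experiment has a singular part, this is equivalent to the existence of a coupling of the two likelihood ratios, under their ID laws, with $\mathbb E[\varrho_\nu\mid\varrho_\mu]=\varrho_\mu$.

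## A Auxiliary results

**(F1) Continuity of the risk.** Each coordinate of $\theta_D(q)$ is the $D$-mean of a function with values in $[0,2]$. The map $(\theta,\pi)\mapsto R_\pi(\theta)$ is $C$-Lipschitz on $\theta\in[0,1]^3$, $\theta_1\ge\tau/2$.

**(F2) Repair.** Suppose $\theta_1\ge\tau-\gamma$ with $0\le\gamma\le\tau/2$. We can make $\theta_1=\tau$ while increasing $R_\pi$ by at most $C\gamma$, simultaneously for all $\pi$ for which $(D,\pi)$ is an instance. If $\theta_1>\tau$, multiply $c$ by $\tau/\theta_1$. This preserves the selective risk and does not increase the false positive rate. Otherwise, mix with a strategy that always accepts, using weight at most $\gamma/(1-\tau)$.

**(F3) The optimum is a continuous function of the type.** Averaging $q(x)$ conditionally on $\eta(x)$ preserves its statistics. So an experiment and its posterior law admit the same statistics. By (F1) and (F2), instances on a common space satisfy
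$$|R^*(D,\pi)-R^*(D',\pi')|\le C\big(\mathrm{TV}(D,D')+|\pi-\pi'|\big).$$
Weakly close posterior laws have a coupling $(\xi,\xi')$ with small $\mathbb E\|\xi-\xi'\|_1$. Taking $x=(\xi,\xi')$ and drawing $z\sim\xi$ or $z\sim\xi'$ proves continuity.

**(F4) Compactness.** Types are exactly the pairs with $\pi\in[\pi_0,1]$, $\mathbb E_\nu\xi_U=1/2$, and $\xi_U\ge(1-\pi)(1-\xi_U)$ almost surely. They form a compact set. These conditions pass from $\nu$ to its views. The function $H$ is continuous, and weak limits of martingale couplings are martingale couplings. Consequently, if $\mu_i\to\mu$, $\kappa_i\to\kappa$ and $(\nu_i,\pi_i)\in\mathcal A_{\kappa_i}(\mu_i)$, then a subsequence of these types converges to a member of $\mathcal A_\kappa(\mu)$.

**Lemma 1 (Fitting).** *Let $\eta\in\mathcal G$ and $|\mathcal G|\le e^d$. Write $\mathcal K(\hat\eta)=\mathbb E_x\mathrm{KL}(\eta(x)\|\hat\eta(x))$.*

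*(a) Some estimator based on $k$ examples has $\mathbb E\,\mathcal K(\hat\eta)\le d/k$.*

*(b) For every $\beta>0$ there are $k_0$ and $\lambda>0$, independent of $d$, with the following property. For $k\ge k_0$, some estimator has all coordinates at least $\lambda/|\mathcal Z|$ and satisfies $\mathcal K(\hat\eta)\le d/k+\beta$ with probability at least $1-\beta$.*

*Proof.* Let $\eta^{(i)}$ be the Bayes predictive rule after $i-1$ examples, under the uniform prior on $\mathcal G$. The mixture likelihood is at least $e^{-d}$ times the true likelihood, so
$$\sum_{i\le k}\ln\frac{\eta_{z_i}(x_i)}{\eta^{(i)}_{z_i}(x_i)}\le d.$$
Take expectations and let $\hat\eta$ be the average of the $\eta^{(i)}$. Convexity of KL gives (a).

For (b), first replace each candidate $\eta'$ by $(1-\lambda)\eta'+\lambda/|\mathcal Z|$. The display then holds with the smoothed truth in the numerator. Its terms are bounded in absolute value by $\ln(|\mathcal Z|/\lambda)$. Their conditional means are at least $\mathcal K(\eta^{(i)})+\ln(1-\lambda)$. Choose $\lambda$ with $-\ln(1-\lambda)\le\beta/2$, and apply Azuma's inequality and convexity. ∎

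**Lemma 2 (Hiding).** *Let $\mu$ be a view of $\nu_1,\dots,\nu_J$ with losses at most $\kappa$. For every $K$ there are experiments $D_0$ and $D_{jk}$, $j\le J$, $k\le K$, on a common space, with posterior laws $\mu$ and $\nu_j$ respectively, such that for all $N$ and $a$,*
$$\mathrm{TV}\Big(D_0^N,\ \frac1K\sum_kD_{jk}^N\Big)\le\Pr(S_{j,N}>a)+\sqrt{e^a/K}.\tag{4}$$
*Here $S_{j,N}$ is a sum of $N$ i.i.d. integrable variables of mean at most $\kappa$, whose law does not depend on $K$. Moreover, $\mathbb E(S_{j,N})_+\le N\kappa+1$.*

*Proof.* Draw $w\sim\mu$. Given $w$, draw all $\xi_{jk}$ independently, using the martingale coupling for $\nu_j$. The input is $x=(w,(\xi_{jk})_{j,k})$. Draw $z\sim w$ under $D_0$ and $z\sim\xi_{jk}$ under $D_{jk}$. The posterior laws are as claimed.

Fix $j$. Since $w(z)=0$ implies $\xi_{jk}(z)=0$ almost surely, the density of $D_{jk}^N$ with respect to $D_0^N$ is
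$$\Lambda_k=\prod_{i\le N}\xi^{(i)}_{jk}(z_i)\big/w^{(i)}(z_i).$$
Under $D_0^N$, conditionally on all $(w^{(i)},z_i)$, the $\Lambda_k$ are i.i.d. with mean one. Their truncations $\Lambda_k'=\Lambda_k\mathbf 1\{\Lambda_k\le e^a\}$ have conditional variance at most $e^a$. Hence
$$\mathbb E_0\Big|\frac1K\sum_k\Lambda_k-1\Big|\le\sqrt{e^a/K}+2\,\mathbb E_0(\Lambda_1-\Lambda_1')=\sqrt{e^a/K}+2D_{j1}^N(\ln\Lambda_1>a).$$
Let $S_{j,N}$ be $\ln\Lambda_1$ under $D_{j1}^N$. Each summand has mean $\mathbb E\,\mathrm{KL}(\xi_{j1}\|w)\le\kappa$. Finally, $\mathbb E(S_{j,N})_-=\mathbb E_0[\Lambda_1(\ln\Lambda_1)_-]\le1/e$. ∎

**Lemma 3 (Transfer).** *Let $D_0$ be an experiment and let $(D_{jk},\pi_j)$, $j\le J$, $k\le K$, be instances on the same space with optimal risks at most $R_j$. Suppose the left side of (4) is at most $1/(4J)$ for every $j$, with $N=n+m$. Put $\rho=\sqrt{24J/m}$ and assume $\gamma+2\rho\le\tau/2$.*

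*If a learner using $n$ examples achieves $(\varepsilon,\gamma,\delta)$ on all these instances, with $\delta\le1/(4J)$, then some strategy $q$ satisfies*
$$\theta_{D_0,1}(q)\ge\tau-\gamma-2\rho,\qquad R_{\pi_j}(\theta_{D_0}(q))\le R_j+\varepsilon+C\rho\quad\text{for all }j.$$

*Proof.* Run the learner on $n$ examples and estimate the statistics of its output on the other $m$. By Chebyshev's inequality, under any experiment the estimate is within $\rho$ in the maximum norm, except with probability $1/(8J)$.

Let $E_j$ be the event that the estimate is within $\rho$ of
$$\Theta_j=\{\theta\in[0,1]^3:\ \theta_1\ge\tau-\gamma,\ R_{\pi_j}(\theta)\le R_j+\varepsilon\}.$$
Under the $j$-th mixture, $E_j$ fails with probability at most $3/(8J)$. Under $D_0^N$ it therefore fails with probability at most $5/(8J)$. So with positive $D_0^N$-probability all $E_j$ hold and the estimate is accurate. The output then has $D_0$-statistics within $2\rho$ of every $\Theta_j$. Apply (F1). ∎

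## B Proof of Theorem 1

**Part (a).** Fix $0<\kappa'<\kappa$. We show that $n_{\mathcal A}\le d/\kappa'+n_0$ for every $d$, with $n_0$ independent of $d$.

*Obtaining a view.* Put $\beta=\min\{(\kappa-\kappa')/2,\delta/2\}$. Apply Lemma 1(b) with $k=\lceil d/\kappa'\rceil+k_0$. Partition the probability vectors with coordinates at least $\lambda/|\mathcal Z|$ into a finite set $\mathcal W$ of cells, within each of which every coordinate varies by a factor of at most $e^\beta$. Let $W$ be the cell of $\hat\eta(x)$ and $\xi_W$ a fixed representative of it. With probability at least $1-\delta/2$ over the first sample,
$$H(z\mid W)-H(z\mid x)\le\mathbb E\,\mathrm{KL}(\eta(x)\|\xi_W)\le\kappa'+2\beta\le\kappa.$$
On this event, let $E^\circ$ be the law of $(W,z)$. The true type lies in $\mathcal A_\kappa(\mu_{E^\circ})$, where $\mu_E$ denotes the posterior law of an experiment $E$.

*Acting on the view.* The experiments on $\mathcal W\times\mathcal Z$ form a compact set that does not depend on $d$, and $E\mapsto\mu_E$ is continuous on it. Fix $\varepsilon'\in(V(\kappa),\varepsilon)$. By (2), each $E$ has a strategy $q_E$ on $\mathcal W$ with $\theta_{E,1}(q_E)\ge\tau$ and excess risk at most $\varepsilon'$ for all types in $\mathcal A_\kappa(\mu_E)$. If this set is empty, let $q_E$ always accept.

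Each $E$ has an open neighborhood in which every $E'$ satisfies $\theta_{E',1}(q_E)\ge\tau-\gamma$ and
$$R_\pi(\theta_{E'}(q_E))-R^*(\nu,\pi)\le\varepsilon\qquad\text{for all }(\nu,\pi)\in\mathcal A_\kappa(\mu_{E'}).$$
The first inequality holds by continuity. If the second failed along a sequence $E_i\to E$, then (F1), (F3) and (F4) would give a type in $\mathcal A_\kappa(\mu_E)$ with excess at least $\varepsilon>\varepsilon'$.

Take a finite subcover and a radius $\rho_0>0$ such that each ball of radius $\rho_0$ lies in one of its members. With a number of further examples independent of $d$, we obtain an experiment $\hat E$ within $\rho_0$ of $E^\circ$, with probability at least $1-\delta/2$. Choose $E$ in the subcover whose neighborhood contains the ball around $\hat E$, and output $q_E$ applied to $W$. This strategy meets both requirements. Letting $\kappa'\uparrow\kappa$ proves (a).

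**Part (b).** Choose $\varepsilon'>\varepsilon$ and $\mu$ such that the infimum in (2) exceeds $\varepsilon'$. For small $\gamma_0\le\tau/4$, choose types $(\nu_j,\pi_j)\in\mathcal A_\kappa(\mu)$, $j\le J$, whose pairs $(\pi,R^*)$ form a $\gamma_0$-net of all such pairs. By (F1) and (F2), every strategy on $\mu$ with $\theta_1\ge\tau-2\gamma_0$ satisfies
$$\max_j\big[R_{\pi_j}(\theta)-R^*(\nu_j,\pi_j)\big]\ge\varepsilon'-C\gamma_0.\tag{5}$$
Fix $\gamma_0$ so that the right side exceeds $\varepsilon$. Let $\gamma\le\gamma_0$ and $\delta\le1/(4J)$.

Given $\kappa'>\kappa$, apply Lemma 2 with
$$K=\lfloor e^d/J\rfloor,\quad n=\lfloor d/\kappa'\rfloor,\quad m=\lceil\sqrt d\rceil,\quad N=n+m,\quad a=\tfrac d2(1+\kappa/\kappa').$$
Since $N\kappa/d\to\kappa/\kappa'<a/d<1$, the law of large numbers shows that (4) tends to zero as $d\to\infty$.

The chosen types lie in $\bar{\mathcal A}$, and we now move them into $\mathcal A$. Choose $(\nu_j',\pi_j')\in\mathcal A$ with $\pi_j'\to\pi_j$ and with a coupling of $\nu_j$ and $\nu_j'$ satisfying $\mathbb E\|\xi-\xi'\|_1=o(1/N)$. Append to the input a coordinate $\xi_{jk}'$ drawn from $\xi_{jk}$ through this coupling. In experiment $(j,k)$, draw $z\sim\xi_{jk}'$ instead of $z\sim\xi_{jk}$. This changes the left side of (4) by $o(1)$. By (F3), it also changes the optimal risks by $o(1)$.

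The new instances have types in $\mathcal A$. They are realized by the model consisting of the $JK\le e^d$ maps $x\mapsto\xi_{jk}'$. Suppose a learner using $n$ examples succeeded on all of them. Lemma 3 and (F3) would give a strategy on $\mu$ with $\theta_1\ge\tau-\gamma-o(1)$ and excess at most $\varepsilon+o(1)$ for every $j$. This contradicts (5) for large $d$. Letting $\kappa'\downarrow\kappa$ completes the proof. ∎

## C Proof of Theorem 2

The function $F=F_1\vee F_2$ is the curve of an experiment: take $P$ uniform on $[0,1]$ and let $Q$ have density $F'$, with its remaining mass at an extra point. By Blackwell's theorem, $F$ is a common view of $F_1$ and $F_2$, and every other common view is a view of $F$. Information loss is nonnegative. Hence two types lie in a common set $\mathcal A_\kappa(\mu)$ exactly when they satisfy the constraint defining $\omega(\kappa)$. Thus $\omega(\kappa)$ is the supremum over $\mu$ of the diameter of the set of portions in $\mathcal A_\kappa(\mu)$.

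For (a), repeat the proof of Theorem 1(a), replacing $q_E$ by the midpoint of the range of portions in $\mathcal A_\kappa(\mu_E)$.

For (b), take two types with a common view of loss at most $\kappa$ and with $|\pi_1-\pi_2|>2\varepsilon$. The construction in the proof of Theorem 1(b) gives two mixtures of sample laws at TV distance $o(1)$. Their success events are disjoint for large $d$. So no estimator succeeds on both with a fixed $\delta<1/2$. ∎

## D Proof of Theorem 3

**Part (a).** We first show that $V(\kappa)\to V(0)$ as $\kappa\downarrow0$. Let $v<\lim_{\kappa\downarrow0}V(\kappa)$ and $\kappa_i\downarrow0$. Choose $\mu_i$ for which the infimum in (2) at $\kappa_i$ exceeds $v$. Pass to a subsequence with $\mu_i\to\mu$.

Take any strategy $q$ on $\mu$ with $\theta_1\ge\tau$. Transfer it to $\mu_i$ through couplings as in (F3), and if necessary mix it with a strategy that always accepts. This gives feasible strategies $q_i$ with $\theta_{\mu_i}(q_i)\to\theta_\mu(q)$. Each $q_i$ has excess above $v$ for some type in $\mathcal A_{\kappa_i}(\mu_i)$. By (F3) and (F4), $q$ has excess at least $v$ for some type in $\mathcal A_0(\mu)$. Hence $V(0)\ge v$, and the claim follows because $V$ is nondecreasing.

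If $V(0)=0$, then for each $\varepsilon$ we have $V(\kappa)<\varepsilon$ for some $\kappa>0$. The bound $n_{\mathcal A}\le d/\kappa'+n_0$ of Appendix B proves learnability.

If $V(0)>\varepsilon>0$, repeat the proof of Theorem 1(b) with $\kappa=0$ and $K=1$. Now $D_{j1}=D_0$, so the left side of (4) is zero for every $N$. For any $n$, take $m$ large and approximate the types by members of $\mathcal A$ as before. This gives a model of size at most $J$ on which every learner using $n$ examples fails. Since $J$, $\gamma$ and $\delta$ do not depend on $n$, SCOD is not PAC learnable.

**Part (b), sufficiency.** The law of $g$ under $P$ is a continuous function of the type. Indeed, for bounded continuous $\psi$,
$$\mathbb E_P\psi(g)=\int2(1-\xi_U)\,\psi\Big(1+\frac1\pi\Big(\frac{\xi_U}{1-\xi_U}-1\Big)\Big)\,d\nu(\xi),$$
and the integrand extends continuously by zero to $\xi_U=1$. So every type in $\bar{\mathcal A}$ has its law of $g$ in $\bar{\mathcal S}$.

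Suppose $(\nu,\pi_1)$ and $(\nu,\pi_2)$ lie in $\bar{\mathcal A}$, with $\pi_1<\pi_2$. Their likelihood ratios satisfy $g_2=1-\lambda+\lambda g_1$ with $\lambda=\pi_1/\pi_2\in[\pi_0,1)$. By hypothesis $g_1$, and hence $\varrho$, is constant $P$-almost surely. Reject the singular part of $Q$ and minimize the selective risk subject to $\theta_1=\tau$. This strategy is optimal for all portions compatible with $\nu$. If only one portion is compatible with $\nu$, use its optimal strategy. Thus $V(0)=0$.

**Part (b), necessity.** Suppose the laws of a non-constant $g_1$ and of $g_2=1-\lambda+\lambda g_1$ lie in $\bar{\mathcal S}$. The portions $\pi_1=\lambda$ and $\pi_2=1$ give the same law of $\varrho$. Choose $T$ such that $\varrho$ is non-constant on $\{\varrho\le T\}$, and set $\tau=P(\varrho\le T)/2$. Define
$$\frac1{\bar\pi}=\frac12\Big(\frac1{\pi_1}+\frac1{\pi_2}\Big),\qquad\bar\beta=\frac{\alpha\tau}{(1-\alpha)\bar\pi}.\tag{6}$$
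Choose $\alpha$ so small that $\bar\beta T\le1/2$. Use $\mathcal Y=\{0,1\}$, the 0/1 loss, and
$$p_I(1\mid x)=r=\bar\beta(T-\varrho)_+.$$
The two resulting types have the same posterior law $\nu$.

Both lie in $\bar{\mathcal A}$. To see this, approximate the law of $g_j$ by members of $\mathcal S$, keeping $\pi_j$ and the function $r(\varrho)$ fixed. Let $e_U$ be the vertex of the simplex at $U$. For continuous $\psi$,
$$\int\psi\,d\nu=\psi(e_U)+\mathbb E_P\Big[\tfrac{1+\varrho}2\big(\psi(\eta)-\psi(e_U)\big)\Big].$$
The integrand is continuous in $g$ and is $o(g)$ at infinity. Since $\mathbb E_Pg\le1$, it is uniformly integrable, and the types converge.

By (F2) it suffices to consider strategies with $\theta_1=\tau$. For these, $R_{\pi_1}+R_{\pi_2}=2R_{\bar\pi}$ and
$$R_{\bar\pi}\ge\alpha\tau(1-1/\bar\pi)+\frac{1-\alpha}\tau\,\mathbb E_P\big[c\,(r+\bar\beta\varrho)\big],\qquad r+\bar\beta\varrho=\bar\beta\max(T,\varrho).$$
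So every strategy that predicts label $0$ and accepts only within $\{\varrho\le T\}$ minimizes $R_{\bar\pi}$. Among these strategies, $\mathbb E_P[c\varrho]$ takes at least two values, and therefore so does $R_{\pi_1}-R_{\pi_2}$. It follows that
$$R^*(\nu,\pi_1)+R^*(\nu,\pi_2)<2\min R_{\bar\pi}.$$
The two excess risks of any strategy thus sum to at least a positive constant, and $V(0)>0$. ∎

## E Proof of Theorem 4

### E.1 Upper bound

Let $n\ge d/\varepsilon^3+1/\varepsilon^4$. We show that Algorithm 1 achieves accuracy $C\varepsilon$ under $\mathcal A_{\rm sym}$. Rescaling $\varepsilon$ then gives the bound. By choosing the constants, we make the finitely many random estimates below hold jointly with probability at least $1-\delta$.

Lemma 1(a), Pinsker's inequality and Markov's inequality give
$$\mathbb E_x\|\hat\eta-\eta\|_1^2\le Cd/n\le C\varepsilon^3.\tag{7}$$

**The smoothed identity.** Put $M=(P+O)/2$. Then $P=(1-s)M$, $O=(1+s)M$ and $\Delta=\mathbb E_M|s|$. The input marginal of $D$ is $(1-(1-\pi)s)M$, and
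$$t=\frac{\pi s}{1-(1-\pi)s},\qquad v:=\mathbb E_D|t|=\mathrm{TV}(P,Q)=\pi\Delta.$$
For $\lambda\in[\pi_0,2]$ define $\psi_s(\lambda)=\lambda\tanh(\pi s/(\varepsilon\lambda))$. Then
$$A:=\mathbb E_D\chi(t)=\mathbb E_M\,\psi_s\big(1-(1-\pi)s\big).$$
With $y=\pi s/(\varepsilon\lambda)$ we have $\psi_s'(\lambda)=\tanh y-y\operatorname{sech}^2y$. For $s\ne0$ this gives
$$|\psi_s'(\lambda)-\operatorname{sign}s|\le C/|y|\le C\varepsilon/|s|.$$
By the mean value theorem,
$$\big|\psi_s(1-(1-\pi)s)-\psi_s(1)+(1-\pi)|s|\big|\le C\varepsilon.$$
Symmetry gives $\mathbb E_M\psi_s(1)=0$. Hence $|A+(1-\pi)\Delta|\le C\varepsilon$, that is,
$$|v-A-v/\pi|\le C\varepsilon.\tag{8}$$

**Estimation.** Since $\mathbb E[B\mid x]=t$ and $|\chi''|\le C/\varepsilon^2$, Taylor's theorem and (7) bound the bias of $\hat A$ by $C\varepsilon^{-2}\,\mathbb E(\hat t-t)^2\le C\varepsilon$. Its summands are bounded by $C/\varepsilon$, so its standard deviation is at most $C/(\varepsilon\sqrt n)\le C\varepsilon$. Thus $|\hat A-A|\le C\varepsilon$. Likewise (7) gives $|\hat v-v|\le C\varepsilon$.

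By (8), the objective in Step 3 is at most $C\varepsilon$ at $\pi$, and hence also at $\hat\pi$. Subtracting the two expressions yields
$$v\,|1/\hat\pi-1/\pi|\le C\varepsilon.\tag{9}$$

**The plugin strategy.** Let $\hat q$ be the output. By (7), inputs with infinite score have $P$-mass at most $C\varepsilon$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore shows that the threshold is finite and $|\theta_1(\hat q)-\tau|\le C\varepsilon$.

Let $\hat\theta(q)$ be the statistics computed with $\hat\eta$ in place of $\eta$, keeping the input marginal of $D$. By (7), $\|\hat\theta(q)-\theta(q)\|_\infty\le C\varepsilon$ for every $q$. Define
$$\tilde R_\pi(\theta)=(1-\alpha)\theta_2/\tau+\alpha\tau+(\alpha/\pi)(\theta_3-\theta_1).$$
Every strategy has $|\theta_3-\theta_1|\le v$. With (9), this gives
$$|\tilde R_{\hat\pi}(\hat\theta(q))-R_\pi(\theta(q))|\le C\varepsilon\qquad\text{whenever }|\theta_1(q)-\tau|\le C\varepsilon.\tag{10}$$

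By the Neyman–Pearson lemma, $\hat q$ minimizes $\tilde R_{\hat\pi}(\hat\theta(q))$ among strategies with $\hat\theta_1(q)=\hat\theta_1(\hat q)$. Take a strategy with $\theta_1=\tau$ and risk at most $R^*+\varepsilon$. Mixing it, with weight at most $C\varepsilon$, with a strategy that always accepts or always rejects makes it meet this constraint. Applying (10) to the mixed strategy and to $\hat q$ gives $R_\pi(\theta(\hat q))\le R^*+C\varepsilon$.

If $\pi$ is known, set $\hat\pi=\pi$. The plugin argument then uses no symmetry and needs only $\mathbb E\|\hat\eta-\eta\|_1\le C\varepsilon$. So $n\ge d/\varepsilon^2$ suffices.

### E.2 Lower bound

We use two labels and instances in $\mathcal A_{\rm Gauss}$. Put $\pi_1=\pi_0$ and $\pi_2=(1+\pi_0)/2$, and define $\bar\pi,\bar\beta$ by (6). Let $G$ be standard normal under $P$, with distribution function $\Phi$ and density $\varphi$. For small $b>0$, set
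$$\varrho_j(G)=1-\pi_j+\pi_j\exp(a_jG-a_j^2/2),\qquad a_j=b/\pi_j.$$
Since $\mathbb E(e^{aG-a^2/2}-1-aG)^2=e^{a^2}-1-a^2$, we have
$$\|\varrho_j-1-bG\|_{L^2(P)}\le Cb^2,\qquad\varrho_j\ge1-\pi_2>0.\tag{11}$$
Let $p_I(1\mid G)$ be $1/4-\bar\beta bG$ clipped to $[0,1/2]$. Clipping changes it by at most $Cb^2$ in $L^1(P)$. Write $D[\varrho]$ for the experiment with these labels and $Q=\varrho P$.

**No strategy suits both portions.** Suppose $\|\varrho-1-bG\|_{L^2(P)}\le Cb^2$, and put $R_0=(1-\alpha)/4+\alpha\tau$. By (1), every strategy on $D[\varrho]$ with $\theta_1=\tau$ satisfies
$$R_{\pi_j}\ge R_0+\alpha\Big(\frac1{\pi_j}-\frac1{\bar\pi}\Big)\,b\,\mathbb E_P[Gc]-Cb^2.$$
Equality holds up to $Cb^2$ if the predicted label is $0$. The coefficients for $j=1,2$ are opposite. Accepting the lower or the upper tail of mass $\tau$ gives $\mathbb E_P[Gc]=\mp\varphi(\Phi^{-1}(\tau))$. Hence, for a constant $c_0>0$ and small $b$,
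$$R^*(D[\varrho],\pi_j)\le R_0-c_0b.\tag{12}$$
If $D[\varrho]$ forms an instance with both portions, then (F2) shows that every strategy with $\theta_1\ge\tau-\gamma$ has
$$\max_jR_{\pi_j}\ge R_0-Cb^2-C\gamma.\tag{13}$$

Set $b=C_1\varepsilon$ for a large constant $C_1$, and $m=\lceil\varepsilon^{-2}\rceil$. Then (13) contradicts the conclusion of Lemma 3 with $J=2$ and $R_j=R_0-c_0b$. It remains to construct instances that satisfy the TV condition of that lemma with $N=n+m$. For small $\varepsilon$, $m$ is negligible relative to both bounds on $N$ below.

**The term $\varepsilon^{-4}$.** Take $K=1$, $D_{j1}=D[\varrho_j]$ and $D_0=D[\varrho_1]$. Since $\varrho_1\ge1-\pi_1$, the experiment $D_0$ forms an instance with both portions. By (11),
$$\mathrm{KL}(D[\varrho_1]\|D[\varrho_2])\le\mathbb E_P\frac{(\varrho_1-\varrho_2)^2}{\varrho_2}\le Cb^4.$$
By Pinsker's inequality the TV condition holds for $N\le c/b^4$. The model has two elements, so $n_{\mathcal A}\ge c/\varepsilon^4$ for every $d\ge1$.

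**The term $d\varepsilon^{-3}$.** Each $\varrho_j$ increases with $G$, so its curve is $F_j(u)=\int_0^u\varrho_j(\Phi^{-1}(u'))\,du'$. Define
$$\bar\varrho(G)=(F_1\vee F_2)'(\Phi(G)).$$
Almost surely $\bar\varrho(G)\in\{\varrho_1(G),\varrho_2(G)\}$, so $\bar\varrho$ satisfies (11). By Blackwell's theorem there are variables $\varrho_j'$, distributed as $\varrho_j(G)$, with $\mathbb E_P[\varrho_j'\mid G]=\bar\varrho(G)$. In particular $\bar\varrho\ge1-\pi_1$, so (13) applies to $D[\bar\varrho]$.

Consider the instance with input $(G,\varrho_j')$, mixture density $\varrho_j'$, portion $\pi_j$, and the labels above. It satisfies (3). Its restriction to $G$ is $D[\bar\varrho]$, so its optimal risk is at most $R_0-c_0b$ by (12). The posterior law of $D[\bar\varrho]$ is thus a common view of the two instances.

Class labels depend only on $G$. Hence the information loss equals $\mathbb E f(\varrho_j)-\mathbb E f(\bar\varrho)$, with $f$ as in Section 2.3. We have $f'(1)=0$, and $f''$ is bounded on $[1-\pi_2,\infty)$. By (11) and the Cauchy–Schwarz inequality, the loss is at most
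$$\mathbb E|f(\varrho_1)-f(\varrho_2)|\le C\,\mathbb E\big[(|\varrho_1-1|+|\varrho_2-1|)\,|\varrho_1-\varrho_2|\big]\le Cb^3.$$

Apply Lemma 2 with $K=\lfloor e^d/2\rfloor$ and $a=d/2$. The resulting instances have Gaussian types and are realized by $2K\le e^d$ coordinate maps. By (F3), inequality (13) holds for the experiment $D_0$ of that lemma. Markov's inequality bounds (4) by
$$\frac{2(CNb^3+1)}d+\sqrt{e^{d/2}/K}.$$
This is at most $1/8$ if $N\le cd/b^3$ and $d$ exceeds an absolute constant $d_0$. Hence $n_{\mathcal A}\ge cd/\varepsilon^3$ for $d\ge d_0$. For $d<d_0$, the same bound follows from $n_{\mathcal A}\ge c/\varepsilon^4$. Combining the two bounds proves the theorem. ∎
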